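# On Joint Rejection of Target and Covariate Outliers in Bayesian Mixed Poisson Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian regression model rejects outliers if observations that move infinitely far from the other data lose their influence on the posterior. Pia and Vanhatalo (2026) showed that mixed Poisson models fail to reject extreme covariates, and proposed a two-component mixture, the $x$-OR model, as a remedy. Their theorem concerns one outlier with a fixed count. We treat $m$ outliers in any dimension, whose counts and covariates may diverge together in any way. For every mixing distribution, we give a necessary and sufficient condition on the weight that a model can place on the mixed Poisson component while rejecting all such outliers. No constant weight satisfies it. For Negative Binomial, log-$t$ and Rescaled Beta mixing, a monotone weight is attainable exactly when it is $o(z^{-1+1/m})$ in the linear predictor $z$. For the Poisson model the threshold is exponential when $m\ge2$. We also determine which outliers the heavy-tailed $x$-OR models reject, and correct the zero-count case of the earlier theorem. Finally, we give an explicit model that rejects any number of outliers of all types, at the optimal rate in the covariates.

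**Keywords:** Count Regression, Robust Bayesian Inference, High Leverage Points, Contamination Models.

## 1 Introduction

A few corrupted records can dominate a regression analysis. The classical Bayesian response is to choose a model under which the posterior given all the data approaches the posterior given the regular data as the corrupted records become more extreme (O'Hagan, 1979). Very heavy tails achieve this in location-scale models and in linear regression (Desgagné, 2015; Gagnon et al., 2020). A heavy-tailed contamination component that is free of the parameters can also achieve it (Hamura et al., 2024).

In count regression, an outlier can have an extreme target (type-$y$) or an extreme covariate (type-$x$). Hamura et al. (2025) proved that the Poisson-Rescaled Beta (RSB) model rejects outliers of type-$y$. Pia and Vanhatalo (2026) proved that an outlier of type-$x$ with a positive count makes the mixed Poisson posterior collapse at zero. Momozaki and Nakagawa (2023) obtained a related negative result for ordinal regression. Pia and Vanhatalo then introduced the $x$-outlier rejective ($x$-OR) model. Their Theorem 3.11 states that it rejects one outlier of type-$x$, for a scalar covariate, a fixed count and a fixed mixture weight. They leave outliers that are corrupted in several directions for future study.

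Here we allow every kind of extreme observation at once, and ask how much of a mixed Poisson model can be kept. Our main result, Theorem 3.5, answers this exactly for every mixing distribution and every number of outliers. Its necessity part allows the rest of the model to depend on the covariates and coefficients in any way. Its sufficiency part is constructive.

The theorem shows that the $x$-OR model must be changed if all outliers are to be rejected. We describe its failures in Theorems 3.2–3.4. In particular, it does not reject a zero count at an extreme covariate, and one jointly extreme observation can drive its posterior to a point mass at any nonzero value. Theorem 3.7 shows that a simple modification gives rejection in any dimension, for any number and type of outliers, with the mixture weight unknown. Table 1 compares the models.

**Table 1.** Outlier rejection under RSB mixing and a centred Gaussian prior. The first three entries of the first row are due to Hamura et al. (2025) and Pia and Vanhatalo (2026), under their conditions.

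| Model | Type-$y$ | Type-$x$, $y>0$ | Type-$x$, $y=0$ | Both diverge |
|---|---|---|---|---|
| Mixed Poisson | Yes | No | No | Not always |
| $x$-OR, fixed weight | Yes | Yes | No | Not always |
| Tapered (Section 3.4) | Yes | Yes | Yes | Yes |

Section 2 introduces the models, Section 3 presents the results, and Section 4 discusses them. The proofs are in the Appendix.

## 2 Mixed Poisson count regression

### 2.1 Models with a mixed Poisson component

Let $\eta$ have an arbitrary mixing distribution $\pi$ on $(0,\infty)$, and write
$$f(y|z)=\mathrm E\,\mathrm{Pois}(y\,|\,\eta e^{z}),\qquad y\in\mathbb N_0,\ z\in\mathbb R .$$
A *count regression model* is a family of probability mass functions $p(y|x,\beta)$, with $x,\beta\in\mathbb R^d$ and observations independent given $\beta$. Gaussian random effects can be included among the coordinates of $\beta$. The model is *single-index* if it depends on $(x,\beta)$ only through $z=x^\top\beta$.

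A *weight* is a continuous function $w:\mathbb R\to(0,1)$ with $\sup w<1$. A model *retains the weight* $w$ if
$$p(y|x,\beta)\ge w(x^\top\beta)\,f(y|x^\top\beta)\quad\text{for all }y,x,\beta. \tag{1}$$
Equivalently, $y$ follows the mixed Poisson regression with probability $w(x^\top\beta)$, and otherwise follows some distribution that may depend on $x$ and $\beta$. The mixed Poisson model itself retains a constant weight. So does the $x$-OR model,
$$p(y|z)=(1-\theta)f(y|z)+\theta f(y|0),\qquad 0<\theta<1. \tag{2}$$

Unless stated otherwise, we assume the following condition, which covers Gaussian priors and multivariate Student priors with at least one degree of freedom.

**(P)** The prior density of $\beta$ is continuous, positive and at most $C(1+\|\beta\|)^{-d-1}$.

Throughout, $c$ and $C$ denote positive constants that do not depend on the outliers.

### 2.2 Alternative mixing distributions

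The main theorem needs no assumption on $\pi$. To evaluate it, we consider the Poisson model ($\pi=\delta_1$) and two tail conditions with index $b>0$.

**(H)** The variable $\log\eta$ has a density $h$ with $h(t)\le C(1+|t|)^{-1-b}$.

**(H+)** In addition, $h$ is positive and continuously differentiable, $|h'(t)|\le C(1+|t|)^{-2-b}$, and $h(t)\ge c(1+t)^{-1-b}$ for $t\ge0$.

The Negative Binomial model has $h(t)\propto\exp(rt-re^t)$ and satisfies (H) for every $b$. The log-$t$ distribution with $b$ degrees of freedom satisfies (H+). The RSB$(a,b)$ distribution has
$$h\propto s'\,s^{a-1}(1+s)^{-a-b},\qquad s(t)=\log(1+e^t).$$
This is of order $t^{-1-b}$ at $+\infty$ and $e^{at}$ at $-\infty$. Its logarithmic derivative is bounded, and is $O(1/t)$ at $+\infty$. Hence it also satisfies (H+).

## 3 Count regression under jointly extreme outliers

### 3.1 Defining joint outlier rejection

Fix a finite set of regular observations, and let $\mu$ be the posterior given them. We add outliers $(x_j,y_j)$, $j=1,\dots,m$, with $\|x_j\|\ge1$. This last condition is automatic when there is an intercept. Let $\Delta\in[0,1]$ be the total variation distance between $\mu$ and the posterior given all the data.

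**Definition 3.1** (Joint outlier rejection). A sequence of such $m$-tuples is *extreme* if $\|x_j\|+y_j\to\infty$ for each $j$. It is *rejected* if $\Delta\to0$. A model is *$m$-rejective* if it rejects every extreme sequence of $m$ outliers.

The definition covers outliers of type-$y$, of type-$x$, and of both types together. The robustness theorems of Hamura et al. (2025) and Pia and Vanhatalo (2026) assert pointwise convergence of posterior densities, which implies $\Delta\to0$ by Scheffé's lemma.

### 3.2 Non-robustness of $x$-OR models

We begin with fixed counts.

**Theorem 3.2.** *In model (2), let $y_1,\dots,y_m$ be fixed, $\|x_j\|\to\infty$ and $x_j/\|x_j\|\to u_j$. Then the posterior converges in total variation to the distribution proportional to*
$$\prod_{j:\,y_j=0}\big\{1+\kappa\,\mathbb I(u_j^\top\beta<0)\big\}\,\mu(d\beta),\qquad \kappa=\frac{1-\theta}{\theta f(0|0)} .$$

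For positive counts this confirms Theorem 3.11 of Pia and Vanhatalo (2026). For a single zero count it gives
$$\Delta\to\frac{\kappa P(1-P)}{1+\kappa P}>0,\qquad P=\mu(u_1^\top\beta<0),$$
so that case of their theorem does not hold. Their proof uses a single limit of the likelihood throughout the normalizing integral, although the limit depends on the sign of $\beta$.

The failure is more severe when the count also diverges, and no choice of a fixed contamination distribution prevents it.

**Theorem 3.3.** *Let $p(y|z)=(1-\theta)f(y|z)+\theta q(y)$, where $0\le\theta<1$ and $q$ is any probability mass function. Let $u$ be a unit vector and $t\neq0$. There are counts $y\to\infty$ such that, with the single outlier $(x,y)=(u\,t^{-1}\log y,\ y)$, the posterior of $u^\top\beta$ converges in distribution to $\delta_t$.*

For log-$t$ and RSB mixing, the region of failure can be found exactly.

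**Theorem 3.4.** *Consider model (2) under (H+), with prior $\mathrm N(0,\Sigma)$. For $y\ge1$, put $\sigma^2=x^\top\Sigma x$ and*
$$D_m(x,y)=\frac{(1+\log y)^{m(1+b)}}{\sigma}\exp\Big\{-\frac{(\log y)^2}{2\sigma^2}\Big\}.$$
*An extreme sequence of $m$ outliers with positive counts is rejected if $D_m(x_j,y_j)\to0$ for every $j$. When the $m$ outliers coincide, this condition is also necessary.*

For example, let $\log y$ be of order $\|x\|^a$ with $a>0$. Then $m$ copies of $(x,y)$ fail to be rejected exactly when $1/\{m(1+b)\}\le a\le1$.

### 3.3 A necessary and sufficient condition for robustness

For a weight $w$, define
$$S_m(T)=\sum_{y=1}^\infty\Big(\frac1T\int_{-T}^{T}\{w(z)f(y|z)\}^m\,dz\Big)^{1/m}\in[0,\infty].$$
A sum of the same form defines Sibson's (1969) information of order $m$.

**Theorem 3.5.** *For any mixing distribution $\pi$, weight $w$ and integer $m\ge1$, the following are equivalent.*

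*(a) For some dimension, some prior satisfying (P) and some regular data, there is an $m$-rejective count regression model that retains $w$.*

*(b) $S_m(T)\to0$ as $T\to\infty$.*

*(c) There is a single-index model that retains $w$ and is $m$-rejective for every dimension, every prior satisfying (P) and all regular data.*

**Corollary 3.6.** *Let $w$ be nonincreasing on $[0,\infty)$, and put $\alpha=1-1/m$. Then condition (b) is equivalent to:*

1. *$w(z)\to0$ as $z\to+\infty$, if $m=1$ and $\pi$ is arbitrary;*
2. *$w(z)=o(z^{-\alpha})$ as $z\to+\infty$, under (H);*
3. *$\int_0^Tw(z)e^{\alpha z/2}\,dz=o(T^{1/m})$, for the Poisson model.*

*In particular, for every $\pi$ and $m$, no model that retains a constant weight is $m$-rejective.*

The idea of the proof is as follows. To reject $m$ copies of $(x,y)$, the likelihood must be close to a constant $c_y$ in $L^m(\mu)$, in relative terms. These constants sum to about one. When $\|x\|=T$ is large, the mixed Poisson component is a narrow peak as a function of $\beta$, so its $L^m$ norm must be negligible against $c_y$. Summing over $y$ gives (b). Conversely, (b) leaves enough probability to cover all the peaks with a contamination component that changes very slowly with $\log|z|$.

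### 3.4 Robustness of tapered mixed Poisson models

The model constructed for Theorem 3.5 attains every admissible weight, but it is not in closed form. A faster decay gives a simple model that works for all $m$ at once. Fix $A>0$, let $v(z)=\min(1,e^{A-|z|})$, and define the *tapered model*
$$p(y|z,\theta)=\varepsilon q(y)+(1-\varepsilon)\Big[(1-\theta)v(z)f(y|z)+\{1-(1-\theta)v(z)\}f(y|0)\Big], \tag{3}$$
where $\theta\in[0,1]$ may be unknown. With $\Lambda(y)=1+\log(1+y)$, we use one of two specifications.

- Under (H+), take $\varepsilon=0$, and put $\rho(y)=\Lambda(y)^{-1}$.
- Under (H), or for the Poisson model with any $b>0$, take any fixed $\varepsilon\in(0,1)$ and $q(y)\propto(1+y)^{-1}\Lambda(y)^{-1-b/2}$, and put $\rho(y)=\Lambda(y)^{-b/2}$.

On the arbitrarily wide range $|z|\le A$, the first specification is exactly the $x$-OR model, and the second is within $\varepsilon$ of it in total variation. The component $f(y|0)$ is that of Pia and Vanhatalo (2026), and the parameter-free component $q$ follows Hamura et al. (2024). Downweighting by the fitted linear predictor is familiar from robust estimating equations (Carroll and Pederson, 1993). Here it is part of the sampling model.

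**Theorem 3.7.** *Give $(\beta,\theta)$ any proper prior under which $\beta$ has a density, and let $\Delta$ refer to their joint posterior. Then model (3) is $m$-rejective for every $m$. If the prior of $\beta$ satisfies (P), then for all $m$ and all outliers*
$$\Delta\le C\,(1+K)^m\sum_{j=1}^m\frac{\rho(y_j)}{\|x_j\|}, \tag{4}$$
*where $K$ depends only on the model and $C$ does not depend on $m$.*

Thus the influence of an outlier decays as $1/\|x\|$, uniformly in its count. Moreover, up to $c\log T$ outliers with $\|x_j\|\ge T$ are rejected together as $T\to\infty$. Neither order can be improved.

**Theorem 3.8.** *Consider any single-index model that retains a weight and is not almost everywhere constant in $z$. Let $T=\|x\|$ be large. Then some single outlier at $x$ gives $\Delta\ge c/T$. For every $m\ge C\log T$, some $m$ identical outliers at $x$ give $\Delta\ge c$.*

## 4 Discussion and conclusion

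Protection against each type of outlier separately does not protect against their combination. An extreme covariate with a matching count strongly supports one value of a coefficient, whether or not that value is right. A model that rejects all extreme observations must therefore give up the mixed Poisson regression at very large linear predictors. Theorem 3.5 determines how fast. The answer depends on the number of outliers and on the smoothness of the mixing distribution. Under (H) it does not depend on the tail index.

The cost is that valid observations of very high leverage are also discounted. In model (3), $A$ should therefore exceed all plausible absolute log intensities.

Our necessity results concern total variation. Convergence in distribution might permit heavier weights, although Theorem 3.3 rules it out for fixed contamination mixtures. We have not examined moderate outliers numerically.

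## Appendix

### A.1 Preliminary results

Write $\|\cdot\|_m$ for the norm of $L^m(\mu)$. The density of $\mu$ is at most a constant times the prior density. If the model retains a weight, it is also bounded away from zero on compact sets, by (1). Integrating over hyperplanes, the density $\nu_x$ of $z=x^\top\beta$ under $\mu$ satisfies, with $T=\|x\|$,
$$\nu_x(z)\le\frac CT\Big(1+\frac{|z|}T\Big)^{-2}\ \ (z\in\mathbb R),\qquad \nu_x(z)\ge\frac cT\ \ (|z|\le T). \tag{A.1}$$

**Lemma A.1.** *Let $\ell_j$ be the likelihood of the $j$th outlier.*

*(i) For any constants $c_j>0$, we have $\Delta\le\|\prod_j(\ell_j/c_j)-1\|_1$. In particular, $\Delta\to0$ if $\|\ell_j/c_j-1\|_m\to0$ for each $j$.*

*(ii) If $\ell_1=\dots=\ell_m=\ell$, then $\big\|\ell/\|\ell\|_m-1\big\|_m^m\le2\Delta$.*

*Proof.* Let $R=\prod_j(\ell_j/c_j)$ and $N=\int R\,d\mu$. Then
$$2\Delta=\|R/N-1\|_1\le|N-1|+\|R-1\|_1\le2\|R-1\|_1.$$
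Telescoping the product and applying Hölder's inequality gives the rest of (i). Part (ii) follows from $|a-1|^m\le|a^m-1|$ for $a\ge0$. $\square$

For $y\ge1$, write $L=\log y$. Let $G_y\sim\mathrm{Gamma}(y,1)$ be independent of $\eta$, and put $U_y=\log(G_y/y)$ and $Z_y=L+U_y-\log\eta$.

**Lemma A.2.** *Let $y\ge1$.*

*(i) The function $z\mapsto yf(y|z)$ is the density of $Z_y$. The families $(\sqrt y\,U_y)_y$ and $(Z_y-L)_y$ are tight.*

*(ii) If $Y\sim f(\cdot|z)$, then $\Pr(Y\ge1,\ |\log Y-z|>s)\le\Pr(|\log\eta|>s/2)+3e^{-s/2}$.*

*(iii) Under (H), $yf(y|z)\le C(1+|z-L|)^{-1-b}$. Under (H+), also*
$$y|\partial_zf(y|z)|\le C(1+|z-L|)^{-2-b},\qquad yf(y|0)\ge c(1+L)^{-1-b}.$$

*Proof.* (i) By the classical Poisson–Gamma identity, $t\mapsto y\,\mathrm{Pois}(y|e^t)$ is the density of $\log G_y$. Averaging over $\eta$ gives the first claim. Tightness follows from the central limit theorem.

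(ii) Condition on $\eta$ with $|\log\eta|\le s/2$, and put $\lambda=\eta e^z$. On the stated event, either $Y/\lambda>e^{s/2}$ or $\lambda/(Y+1)>e^{s/2}/2$. Both ratios have expectation at most one, so Markov's inequality applies.

(iii) We have $\mathrm Ee^{U_y}=1$ and $\sup_y\mathrm Ee^{-U_y/2}<\infty$, because $\mathrm Ee^{-U_y}\le2$ for $y\ge2$ and $\mathrm Ee^{-U_1/2}=\Gamma(1/2)$. Hence every moment of $|U_y|$ is bounded in $y$. Now $yf(y|z)=\mathrm E\,h(L-z+U_y)$. Both upper bounds follow from
$$(1+|t+u|)^{-k}\le(1+|u|)^k(1+|t|)^{-k},\qquad k>0. \tag{A.2}$$
For the lower bound, restrict the expectation to an event $\{|U_y|\le s\}$ that has probability at least $1/2$ for all $y$. $\square$

### A.2 Non-robustness of $x$-OR models: proofs

**Proof of Theorem 3.2.** For almost every $\beta$, $x_j^\top\beta$ diverges with the sign of $u_j^\top\beta$. By bounded convergence, $f(y|z)\to0$ as $z\to+\infty$, and $f(y|z)\to\mathbb I(y=0)$ as $z\to-\infty$. So $\ell_j/\{\theta f(y_j|0)\}$ converges boundedly to $1+\kappa\,\mathbb I(y_j=0,\ u_j^\top\beta<0)$. The product converges in $L^1(\mu)$, and normalizing gives the result. $\square$

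**Proof of Theorem 3.3.** Since $\sum q(y)<\infty$ and $\sum_{y\ge2}1/(y\log y)=\infty$, there are counts $y\to\infty$ with $yL\,q(y)\to0$. The density $\nu_u$ is bounded, and is bounded away from zero near $t$. By Lemma A.2(i), the posterior probability of $\{u^\top\beta\in B\}$ is proportional to
$$\theta\,yL\,q(y)\,\mu(u^\top\beta\in B)+(1-\theta)|t|\ \mathrm E\big[(\mathbb I_B\,\nu_u)(tZ_y/L)\big].$$
Also, $tZ_y/L\to t$ in probability. The expression therefore stays away from zero when $B$ is a neighbourhood of $t$, and tends to zero when $B$ is its complement. $\square$

**Proof of Theorem 3.4.** Each regular likelihood term lies between $\theta f(y_i|0)$ and $1$. Hence $\nu_x$ is within constant factors of the $\mathrm N(0,\sigma^2)$ density $\phi$. Also $\sigma\ge c$. Put $M=m(1+b)>1$, $\lambda=L/\sigma$ and $D=D_m(x,y)$. The outlier likelihood is proportional to $r=\theta+(1-\theta)F$, where by Lemma A.2(iii)
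$$F(z)=\frac{f(y|z)}{f(y|0)}\le C\Big(\frac{1+L}{1+|z-L|}\Big)^{1+b}.$$
By passing to subsequences, we may assume that $\lambda$ is bounded or tends to infinity.

If $\lambda$ is bounded, then $\|F\|_m^m\le C(1+L)^M/\sigma\le CD$. So $D\to0$ implies $r\to\theta$ in $L^m(\mu)$.

If $\lambda\to\infty$, then $L\to\infty$ and $z/L\to0$ in $\mu$-probability. Lemma A.2(iii) gives $|F(z)-1|\le C|z|/L$ for $|z|\le L/2$, so $F\to1$ in probability. We split the line into three regions.

- On $|z-L|\ge L/2$, the function $F$ is bounded.
- On $L/\lambda^2<|z-L|<L/2$, we have $F^m\le C\lambda^{2M}$. This region has probability at most $Ce^{-\lambda^2/8}$, so it contributes $o(1)$ to $\|F\|_m^m$.
- On $|z-L|\le L/\lambda^2$, we have $\phi(z)\le e\,\phi(L)$. This region contributes at most $CD$.

So $D\to0$ implies $r\to1$ in $L^m(\mu)$. Lemma A.1(i) now proves sufficiency. In both cases we have also shown that $\|r\|_m^m\le C(1+D)$.

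For necessity, suppose that $D\ge c$ along a subsequence. Then $L\to\infty$, since bounded $L$ would force $\sigma\to\infty$ and $D\to0$. Also $\lambda^2=O(\log L)$, so $\sigma\to\infty$ and $L/\sigma^2\to0$. Choose $s$ with $\Pr(|Z_y-L|\le s)\ge1/2$ for all $y$, and let $B=[L-s,L+s]$. On $B$ we have $\phi\ge c\,\phi(L)$. Lemma A.2 gives $\int_BF\,dz\ge c(1+L)^{1+b}$, so $\int_Br^m\nu_x\,dz\ge cD$ by Jensen's inequality.

Given the $m$ copies, the event $\{z\in B\}$ thus has posterior probability at least $cD/(1+D)$. Its $\mu$-probability is $O(1/\sigma)\to0$. Hence $\Delta\not\to0$. $\square$

### A.3 The necessary and sufficient condition: proofs

**Proof of Theorem 3.5.** Write $g(y|z)=w(z)f(y|z)$. Clearly (c) implies (a).

**(a) implies (b).** Let $T=\|x\|\to\infty$ along a fixed direction. Put $\ell_y=p(y|x,\beta)$, $g_y=g(y|x^\top\beta)$ and $c_y=\|\ell_y\|_m$. Every choice of $y=y(T)$ gives an extreme sequence, so Lemma A.1(ii) yields
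$$\epsilon_T:=\sup_{y\ge0}\|\ell_y/c_y-1\|_m\to0 .$$
Since $1=\sum_y\|\ell_y\|_1\ge(1-\epsilon_T)\sum_yc_y$, we have $\sum_yc_y\le2$ for large $T$.

As $g_y\le\ell_y$, we have $g_y\le|\ell_y-c_y|+\min(g_y,c_y)$. Moreover,
$$\|\min(g_y,c_y)\|_m\le c_y^{1-1/m}\|\min(g_y,c_y)\|_1^{1/m}.$$
Hölder's inequality for sums then gives
$$\sum_{y\ge1}\|g_y\|_m\le2\epsilon_T+2\Big(\sum_{y\ge1}\|\min(g_y,c_y)\|_1\Big)^{1/m}.$$
Bound the minimum by $c_y$ where $|z-\log y|\le\sqrt T$, and by $f(y|z)$ elsewhere. By (A.1) and Lemma A.2(ii), the last sum is at most
$$CT^{-1/2}+\Pr(|\log\eta|>\sqrt T/2)+3e^{-\sqrt T/2}\to0 .$$
Finally, the lower bound in (A.1) gives $S_m(T)\le C\sum_{y\ge1}\|g_y\|_m\to0$.

**(b) implies (c).**

*Step 1: a slowly varying scale.* For integers $l\ge0$ and $y\ge1$, put
$$a_l(y)=\Big(2^{-l}\int_{|z|\le2^l}g(y|z)^m\,dz\Big)^{1/m}>0,\qquad \bar a_l=\sum_{y\ge1}a_l(y)=S_m(2^l).$$
Then $\bar a_l\to0$. Every $\bar a_l$ is finite, because $a_l\le2a_{l+1}$. It follows that
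$$\tau(n)=\sup_{l\ge0}\ \sum_{y\ge1:\ l+y\ge n}a_l(y)$$
is finite and tends to zero.

Let $\delta=1/(2m)$, and for $j\ge1$ put
$$e_j(t)=\exp\Big(-\frac{\delta|t|}{j+1+\sqrt{|t|}}\Big),\qquad E_j=\sum_{t\in\mathbb Z}e_j(t)<\infty .$$
Choose integers $1=n_1<n_2<\cdots$ with $n_{j+1}-n_j\ge2j$ and $\sum_jjE_j\tau(n_j)<\infty$. Let $J(n)=j$ on the block $n_j\le n<n_{j+1}$. Define $\psi(1)=0$ and $\psi(n+1)=\psi(n)+\delta/J(n)$.

Any $i$ complete blocks have total length at least $i^2$, so $J(n+t)\le J(n)+1+\sqrt t$ for $t\ge0$. Since $J$ is nondecreasing,
$$e^{-|\psi(n')-\psi(n)|}\le e_{J(n)}(n'-n)\quad\text{for all }n,n'\ge1. \tag{A.3}$$

*Step 2: the model.* For $k\ge0$, $y\ge1$ and a constant $\gamma>0$, put
$$q_k(y)=\gamma\sum_{l\ge0}J(l+y)\,a_l(y)\,e^{-|\psi(k+y)-\psi(l+y)|},\qquad \bar q_k=\sum_{y\ge1}q_k(y).$$
Grouping terms by $j=J(l+y)$ and using (A.3), we get
$$\bar q_k\le\gamma\sum_{j\ge1}\sum_{t\ge-k}j\,\min\{\tau(n_j),\bar a_{k+t}\}\,e_j(t)\le\gamma\sum_jjE_j\tau(n_j).$$
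Fix $\gamma$ so that the right side is less than $1-\sup w$. Dominated convergence in $(j,t)$ shows that $\bar q_k\to0$. The definition of $q_k$ and the triangle inequality also give
$$\frac{a_l(y)}{q_l(y)}\le\frac1{\gamma J(l+y)},\qquad\Big|\log\frac{q_l(y)}{q_k(y)}\Big|\le|\psi(l+y)-\psi(k+y)|\le\frac{\delta|l-k|}{J(\min(k,l)+y)}. \tag{A.4}$$

Let $I_0=[-1,1]$ and $I_l=\{2^{l-1}<|z|\le2^l\}$ for $l\ge1$. For $z\in I_l$, define
$$p(y|z)=g(y|z)+q_l(y)\ \ (y\ge1),\qquad p(0|z)=g(0|z)+1-w(z)-\bar q_l .$$
This is a probability mass function, and it retains $w$. It does not depend on the dimension, the prior or the data.

*Step 3: rejection.* Consider an extreme outlier $(x,y)$, and let $2^k\le\|x\|<2^{k+1}$. Then $k+y\to\infty$. By (A.1), $\nu_x\le C2^{-l}2^{-|l-k|}$ on $I_l$. For $y\ge1$ this gives
$$\Big\|\frac{p(y|x^\top\beta)}{q_k(y)}-1\Big\|_m^m\le C\sum_{l\ge0}2^{-|l-k|}\Big\{\Big(\frac{a_l(y)}{q_k(y)}\Big)^m+\Big|\frac{q_l(y)}{q_k(y)}-1\Big|^m\Big\}.$$
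By (A.4), the term in braces is at most $Ce^{|l-k|/2}$. For fixed $l-k$, it tends to zero as $k+y\to\infty$. Since $e^{1/2}<2$, the sum tends to zero by dominated convergence.

For $y=0$ we have $k\to\infty$. Using $1-p(0|z)=\sum_{y\ge1}p(y|z)\le1$ and Hölder's inequality,
$$\|p(0|x^\top\beta)-1\|_m^m\le\|1-p(0|x^\top\beta)\|_1\le C\sum_{l\ge0}2^{-|l-k|}(\bar a_l+\bar q_l)\to0 .$$
These estimates apply to each of the $m$ outliers, so Lemma A.1(i) completes the proof. $\square$

**Proof of Corollary 3.6.** For $m=1$,
$$S_1(T)=\frac1T\int_{-T}^Tw(z)\{1-f(0|z)\}\,dz\to w(+\infty).$$
This proves part 1. Since $S_1\le2S_m$, it also proves the final assertion.

Put $\chi=0$ under (H), and $\chi=1/2$ for the Poisson model. Let $W(T)=\int_0^Tw(z)e^{\chi\alpha z}dz$. We show that
$$cT^{-1/m}W(T)-o(1)\le S_m(T)\le CT^{-1/m}W(T)+o(1). \tag{A.5}$$
This gives part 3. It also gives part 2: when $\chi=0$ we have $Tw(T)\le W(T)$, and conversely $w(z)=o(z^{-\alpha})$ implies $W(T)=o(T^{1/m})$.

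*Lower bound.* By Lemma A.2(i), there is $s$ such that $B_y=\{z:|z-\log y|\le sy^{-\chi}\}$ satisfies $\int_{B_y}f(y|z)\,dz\ge1/(2y)$ for all $y\ge1$. Hölder's inequality gives $(\int_{B_y}f^m)^{1/m}\ge cy^{\chi\alpha-1}$. Therefore
$$T^{1/m}S_m(T)\ge c\sum_{s\le\log y\le T-s}w(s+\log y)\,y^{\chi\alpha-1}\ge cW(T)-C,$$
by comparing the decreasing summand with its integral.

*Upper bound.* We first note that
$$\sum_{y\ge1}\sup_{z\le0}f(y|z)<\infty,\qquad V_i:=\sum_{y\ge1}\ \sup_{i\le z\le i+1}f(y|z)\le Ce^{\chi i}\quad(i\ge0). \tag{A.6}$$
Under (H), this follows from Lemma A.2(iii) and $\sum_{n\le\log y<n+1}1/y\le2$. For the Poisson model, it follows by integrating $\sum_y|\partial_zf(y|z)|=\mathrm E|Y-e^z|\le e^{z/2}$.

Now split the integral in $S_m(T)$, using the subadditivity of $t\mapsto t^{1/m}$. The interval $[-T,0]$ contributes at most
$$\sum_{y\ge1}\min\Big\{\sup_{z\le0}f(y|z),\ (Ty)^{-1/m}\Big\},$$
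which tends to zero by (A.6). On $[i,i+1]$, Hölder's inequality gives
$$\sum_{y\ge1}\Big(\int_i^{i+1}f^m\Big)^{1/m}\le V_i^{\alpha}\Big(\sum_{y\ge1}\int_i^{i+1}f\Big)^{1/m}\le V_i^\alpha .$$
So $[0,T]$ contributes at most $CT^{-1/m}\sum_{0\le i\le T}w(i)e^{\chi\alpha i}\le CT^{-1/m}\{1+W(T)\}$. This proves (A.5). $\square$

### A.4 Robustness of tapered models: proofs

**Proof of Theorem 3.7.** Put $c_y=\varepsilon q(y)+(1-\varepsilon)f(y|0)$, which does not depend on $(\beta,\theta)$. We claim that, for some $K$,
$$\Big|\frac{p(y|z,\theta)}{c_y}-1\Big|\le\frac{v(z)\,|f(y|z)-f(y|0)|}{c_y}\le K\rho(y)\,e^{-|z|/4}. \tag{A.7}$$
The first inequality follows from (3). The second is immediate for $y=0$, so let $y\ge1$.

In the first specification, Lemma A.2(iii) and (A.2) give
$$|f(y|z)-f(y|0)|\le C(1+|z|)^{3+b}\,y^{-1}(1+L)^{-2-b},\qquad c_y\ge c\,y^{-1}(1+L)^{-1-b}.$$
Together with $v(z)\le e^{A-|z|}$, this proves (A.7).

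In the second specification,
$$f(y|z)\le Ce^{3|z|/4}\,y^{-1}(1+L)^{-1-b}.$$
Under (H), this follows from Lemma A.2(iii) and (A.2). For the Poisson model, Stirling's formula gives $\sup_\lambda\lambda^{y-3/4}e^{-\lambda}/y!\le Cy^{-5/4}$, which suffices. Since $c_y\ge\varepsilon q(y)$, (A.7) follows again.

Each ratio $p(y_j|x_j^\top\beta,\theta)/c_{y_j}$ is therefore at most $1+K$. Telescoping the product in Lemma A.1(i), with $\mu$ now the joint regular posterior, gives
$$\Delta\le(1+K)^m\sum_{j=1}^m\rho(y_j)\int e^{-|x_j^\top\beta|/4}\,d\mu .$$
The integral is at most one, and it tends to zero as $\|x_j\|\to\infty$. To see this, pass to a subsequence along which the direction of $x_j$ converges. Then $|x_j^\top\beta|\to\infty$ almost everywhere, and bounded convergence applies. Since $\rho\le1$ and $\rho(y)\to0$, every extreme sequence is rejected. Under (P), the upper bound in (A.1) shows that the integral is at most $C/\|x_j\|$, which proves (4). $\square$

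**Proof of Theorem 3.8.** There are a count $y_0$, numbers $a$ and $\delta>0$, and bounded sets $B_1,B_2$ of positive measure, such that $p(y_0|z)\ge a+2\delta$ on $B_1$ and $p(y_0|z)\le a$ on $B_2$. Put $c_y=\int p(y|x^\top\beta)\,d\mu$, so that $c_y>0$ and $\sum_yc_y=1$. For large $T$, (A.1) gives $\nu_x\ge c/T$ on $B_1\cup B_2$.

Either $p(y_0|\cdot)\ge c_{y_0}+\delta$ on $B_1$, or $p(y_0|\cdot)\le c_{y_0}-\delta$ on $B_2$. In both cases the single outlier $(x,y_0)$ gives
$$2\Delta=\|p(y_0|x^\top\beta)/c_{y_0}-1\|_1\ge c/T.$$

In the first case, the average of $p(y_0|\cdot)$ over $B_1$ is at least $(1+\delta)c_{y_0}$. In the second, summing over $y\ne y_0$ shows that some $p(y|\cdot)$ has average at least $(1+\delta)c_y$ over $B_2$. By Jensen's inequality, there is thus a count $y$ for which $r=p(y|x^\top\beta)/c_y$ satisfies $\|r\|_m^m\ge c(1+\delta)^m/T$ for all $m$.

By Markov's inequality, the event $\{r\le1+\delta/2\}$ has $\mu$-probability at least $\delta/(2+\delta)$. Given $m$ copies of $(x,y)$, its posterior probability is at most
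$$CT\Big(\frac{1+\delta/2}{1+\delta}\Big)^m .$$
This is less than half of $\delta/(2+\delta)$ once $m$ exceeds a large enough multiple of $\log T$. $\square$
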